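# THE WORST-CASE RATE OF NON-QUASI-NEWTON DFP METHODS WITH GOLDSTEIN LINE SEARCH UNDER A MONOTONICITY CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Song and Wang proved that a class of non-quasi-Newton methods containing DFP converges on uniformly convex functions if $g_k^TH_kg_k/r_k$ is eventually decreasing and the Goldstein constants $\rho<\sigma$ are small. This paper studies the rate under that monotonicity condition, for fixed update parameters. On strongly convex functions with Lipschitz gradient and condition number $\kappa$, the error is $O(k^{-\rho(1-\sigma)/(4\kappa)})$, with no restriction on $\sigma$. The order $1/\kappa$ of the exponent is sharp: for $\rho<1/2$, large $\kappa$, at least four variables and a suitable initial matrix, an example has error of exact order $k^{-p}$ with $p=O(1/\kappa)$. Every finite part of the example is reproduced by a $C^\infty$ function of the same class. On any one $C^2$ function of the class the convergence is R-linear, and the best possible asymptotic ratio is found.

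## THE ALGORITHMS AND THE PROBLEM

Consider the unconstrained problem
$$\min f(x),\qquad x\in\mathbb R^n. \tag{1.1}$$
Fix $t,\tau\ge0$ with $t+\tau>0$, and fix $0<\rho<\sigma<1$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The following methods were proposed in [3]; see [4] for earlier non-quasi-Newton updates.

**Algorithm $B(t,\tau)$**

Step 1. Choose $x_1$ and a symmetric positive definite $B_1$. Set $k=1$.

Step 2. Stop if $g_k=0$. Otherwise put $H_k=B_k^{-1}$ and $d_k=-H_kg_k$.

Step 3. Choose $\lambda_k>0$ so that $s_k=\lambda_kd_k$ and $x_{k+1}=x_k+s_k$ satisfy the Goldstein conditions
$$\rho\le\gamma_k:=\frac{f_{k+1}-f_k}{g_k^Ts_k}\le\sigma. \tag{1.2}$$

Step 4. With $y_k=g_{k+1}-g_k$ and $Q_k=t\,s_k^Ty_k+2\tau(f_{k+1}-f_k-g_k^Ts_k)$, put
$$B_{k+1}=B_k-\frac{B_ks_ky_k^T+y_ks_k^TB_k}{s_k^Ty_k}+(Q_k+s_k^TB_ks_k)\frac{y_ky_k^T}{(s_k^Ty_k)^2}. \tag{1.3}$$
Increase $k$ by one and return to Step 2.

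The factor 2 follows formula (2.15) of [3] and only rescales $\tau$. The case $t=1$, $\tau=0$ is the DFP method [1, 2]. Let
$$r_k=\frac{-g_k^Ts_k}{s_k^Ty_k},\qquad a_k=\frac{g_k^TH_kg_k}{r_k}=d_k^Ty_k .$$
The monotonicity condition is

**(M)** $a_{k+1}\le a_k$ for all sufficiently large $k$.

Theorem 1(ii) of [3] gives $\liminf\|g_k\|=0$ when $f\in C^2$, $mI\preceq\nabla^2f\preceq MI$, (M) holds, and, with $\kappa=M/m$,
$$\sigma<\frac1{2\kappa}+\frac1{\kappa^3}\Big(1-\frac1{2\kappa}\Big). \tag{1.4}$$

On uniformly convex functions DFP converges with exact line search [5]. The Wolfe theory of [6] covers the restricted Broyden class except DFP. Other sufficient conditions for DFP are given in [7, 8], and Liu, Wang, Wen, Yuan and Zhang [9] recently showed that DFP with Wolfe steps can fail without some extra condition. BFGS with Goldstein steps has a global linear rate, with a ratio depending only on $\kappa,\rho,\sigma$ [10].

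We ask how far the conclusion under (M) can be improved. Theorem 1 removes (1.4) and gives a polynomial rate. Theorem 2 gives a sharp asymptotic linear ratio for each $C^2$ function. Theorem 3, the main result, is an example in $\mathbb R^4$ with only polynomial convergence for large $\kappa$, even when (1.4) holds. It shows that the linear phase of Theorem 2 can be postponed indefinitely with $m,M,x_1,B_1$ unchanged. I know of no earlier upper or lower bound on the rate under (M).

The upper bounds build on the trace and determinant method of [5, 6] and the summation by parts in [3]. The example prescribes a trajectory and then interpolates it, as do the nonconvergence examples in [9, 11].

## LEMMAS FOR THE UPPER BOUNDS

Let $\mathcal F(m,M)$ be the class of $m$-strongly convex functions with $M$-Lipschitz gradient. In this section we assume:

(a) $f\in\mathcal F(m,M)$ and the algorithm does not terminate;

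(b) condition (M) holds. After renumbering, it holds for all $k\ge1$.

Put $\delta_k=f_k-\min f$ and $\Theta=t+2\tau$, and define
$$h_k=g_k^TH_kg_k,\quad \theta_k=\frac{Q_k}{s_k^Ty_k},\quad \mu_k=\lambda_k(1-r_k),\quad A_k=\frac1{a_k},\quad C_k=B_k-A_kg_kg_k^T .$$
We use the standard inequalities
$$m\|s_k\|^2\le s_k^Ty_k,\qquad \|y_k\|^2\le Ms_k^Ty_k,\qquad 2m\delta_k\le\|g_k\|^2\le2M\delta_k .$$
The quantity $f_{k+1}-f_k-g_k^Ts_k$ is at most $s_k^Ty_k$. It is at least $\frac m2\|s_k\|^2$ and at least $(1-\sigma)\lambda_kh_k$. Hence
$$\frac{t+\tau}\kappa\le\theta_k\le\Theta,\qquad r_k\le\frac1{1-\sigma},\qquad Q_k\ge\Theta(1-\sigma)\lambda_kh_k. \tag{2.1}$$

**Lemma 1.** Let $c_k=(s_k^Ty_k)^2/(s_k^TB_ks_k\cdot y_k^TH_ky_k)\in(0,1]$. Then $C_ks_k=-\mu_kg_k$ and
$$B_{k+1}-A_kg_{k+1}g_{k+1}^T=C_k+(\theta_k-\mu_k)\frac{y_ky_k^T}{s_k^Ty_k}, \tag{2.2}$$
$$\frac{\det B_{k+1}}{\det B_k}=\frac{Q_k}{\lambda_k^2h_kc_k},\qquad h_{k+1}=(1-c_k)h_k+\frac{\mu_k^2a_k^2}{Q_k}, \tag{2.3}$$
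$$\mu_k^2\le\frac{\Theta\lambda_k}{1-\sigma}. \tag{2.4}$$

**Proof.** We have $B_ks_k=-\lambda_kg_k$, $s_k^Ty_k=\lambda_ka_k$ and $h_k=r_ka_k$. These give the first identity and turn (1.3) into
$$B_{k+1}=B_k+A_k(g_ky_k^T+y_kg_k^T)+(\theta_k+\lambda_kr_k)\frac{y_ky_k^T}{s_k^Ty_k},$$
which is (2.2). By [3, (2.21), (2.24)],
$$\det B_{k+1}=\det B_k\,\frac{Q_k\,y_k^TH_ky_k}{(s_k^Ty_k)^2},\qquad H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{Q_k}.$$
Since $s_k^Tg_{k+1}=\mu_ka_k$, (2.3) follows. Finally $\mu_k^2a_k/(\theta_k\lambda_k)\le h_{k+1}\le a_k/(1-\sigma)$ by (2.1) and (b). ∎

With $A_0=0$, define the nondecreasing sequences
$$U_k=\sum_{j\le k}(A_j-A_{j-1})\|g_j\|^2,\qquad F_k=\operatorname{tr}B_1+M\sum_{j<k}\big(\Theta+\max\{-\mu_j,0\}\big).$$
Summing (2.2) gives
$$C_k=B_1+\sum_{j<k}(\theta_j-\mu_j)\frac{y_jy_j^T}{s_j^Ty_j}-\sum_{j\le k}(A_j-A_{j-1})g_jg_j^T. \tag{2.5}$$
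Since $\delta_k$ decreases, we obtain
$$C_k\preceq F_kI,\qquad \operatorname{tr}C_k\le F_k-U_k,\qquad 2m\delta_kA_k\le U_k,\qquad A_k\|g_k\|^2\le\kappa U_k. \tag{2.6}$$

**Lemma 2.** $U_k=O(F_k)$.

**Proof.** From $B_k\succeq g_kg_k^T/h_k$ and (2.1), we get $C_k\succeq-\sigma A_kg_kg_k^T$. Thus $U_k\le F_k+\sigma A_k\|g_k\|^2$. Put $\Lambda=\sigma^{-1/2}$ and $K=1/(1-\sqrt\sigma)$.

Suppose $U_k>KF_k$. Then $A_k\|g_k\|^2>\Lambda U_k$, so $k>1$, and Bernoulli's inequality gives
$$\frac{U_{k-1}}{U_k}\le1-\Lambda\Big(1-\frac{A_{k-1}}{A_k}\Big)\le\Big(\frac{A_{k-1}}{A_k}\Big)^\Lambda .$$
Let $j<k$ be the last index with $U_j\le KF_j$. By (2.6), $U_k\le A_k\|g_k\|^2\le2M\delta_jA_k\le\kappa U_jA_k/A_j$. Therefore
$$(A_k/A_j)^\Lambda\le U_k/U_j\le\kappa A_k/A_j ,$$
and $U_k\le\kappa^{\Lambda/(\Lambda-1)}KF_k$. ∎

**Lemma 3.** We have
$$\delta_{k+1}\le\Big(1-\frac{2m\rho\lambda_k}{U_k+F_k}\Big)\delta_k. \tag{2.7}$$
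Moreover $\sqrt{F_{k+1}}-\sqrt{F_k}=O(1)$, and $\|B_k\|$ and $\|C_k\|$ are $O(k^2)$.

**Proof.** By (2.6), $B_k\preceq F_kI+A_kg_kg_k^T$. Hence
$$h_k\ge\frac1{A_k+F_k/\|g_k\|^2}\ge\frac{2m\delta_k}{U_k+F_k},$$
and (1.2) gives (2.7). As $\delta_{k+1}\ge0$, Lemma 2 gives $\lambda_k=O(F_k)$. By (2.4), $F_{k+1}-F_k=O(\sqrt{F_k})$, so $F_k=O(k^2)$. The norm bounds follow from (2.6) and Lemma 2. ∎

The constant in Lemma 2 depends on $\kappa$. The next lemma removes this dependence.

**Lemma 4.** $U_k\le3F_k$ for all large $k$.

**Proof.** Call $k$ bad if $U_k>2F_k$, and let $k$ be bad and large. We omit the subscript $k$.

The matrix $C$ is a rank-one modification of a positive definite matrix, and $\operatorname{tr}C<-U/2$. So it has one eigenvalue $-\ell<-U/2$, with unit eigenvector $v$, and its other eigenvalues are positive. Here $\ell>F\to\infty$. Since $\det C=(1-r)\det B$, we have $\mu<0$.

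Put $\hat C=C+I$. Then $\det\hat C\le-1$, and $|\hat C|=\hat C+2(\ell-1)vv^T$ is positive definite. From $Cs=-\mu g$ we get $s^TCs<0$ and $v^Ts=\mu v^Tg/\ell$. By (2.4) and (2.6),
$$s^T|\hat C|s\le\|s\|^2+\frac{2\mu^2\|g\|^2}{\ell}\le\Big(\frac1m+\frac{4\kappa\Theta}{1-\sigma}\Big)s^Ty=:K's^Ty .$$
The Cauchy–Schwarz inequality now yields
$$\frac{y^T\hat C^{-1}y}{s^Ty}\ge\frac1{K'}-\frac{2M}{\ell-1}\ge\frac1{2K'} .$$
The function $A\mapsto\det(B_{k+1}+I-Ag_{k+1}g_{k+1}^T)$ is decreasing. So (b), (2.1) and (2.2) give
$$\det(C_{k+1}+I)\le(1+c)\det(C_k+I)<0$$
with a constant $c>0$.

By Lemma 3 these determinants are polynomially bounded. Hence a run of bad indices starting at $k$ has length $O(\log k)$. For every large $k$ there is thus an index $j\in[k,k+O(\log k)]$ that is not bad. Since $F_k\ge M\Theta(k-1)$,
$$U_k\le U_j\le2F_j\le2\big(\sqrt{F_k}+O(\log k)\big)^2\le3F_k .\qquad∎$$

## LEMMAS FOR THE EXAMPLE

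The example lies in $\mathbb R^2\times\mathbb R^2$. The iterates travel around a star polygon in the second, *fast*, plane and drift along a logarithmic spiral in the first, *slow*, plane. The gradient oscillates in the direction normal to the spiral. The updates convert this oscillation into linear growth of the slow block of $B_k$, which slows the drift.

Multiplying $t,\tau,B_k,\lambda_k$ by one constant does not change the iterates, so we assume $t+\tau=1$. In this section indices start at 0.

**Lemma 5.** Let $g_k\ne0$, $C_k\succ0$, $a_k>0$, $\mu_k>0$ and $\gamma_k\in[\rho,\sigma]$ be given. Put
$$y_k=g_{k+1}-g_k,\qquad \psi_k=g_k^TC_k^{-1}g_k,\qquad \theta_k=t+2\tau(1-\gamma_k)\frac{\psi_k}{a_k+\psi_k}.$$
Suppose that $g_k^TC_k^{-1}g_{k+1}=-a_k$ and
$$C_{k+1}=C_k+\frac{\theta_k-\mu_k}{\mu_k(a_k+\psi_k)}y_ky_k^T-\Big(\frac1{a_{k+1}}-\frac1{a_k}\Big)g_{k+1}g_{k+1}^T. \tag{3.1}$$
Define
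$$s_k=-\mu_kC_k^{-1}g_k,\qquad x_{k+1}=x_k+s_k,\qquad f_{k+1}=f_k+\gamma_kg_k^Ts_k. \tag{3.2}$$
If $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$, then $\{x_k\}$ is a run of Algorithm $B(t,\tau)$ with $B_k=C_k+g_kg_k^T/a_k$ and $d_k^Ty_k=a_k$.

**Proof.** The Sherman–Morrison formula gives $d_k=-a_kC_k^{-1}g_k/(a_k+\psi_k)$. Hence $d_k^Ty_k=a_k$, $\lambda_k=\mu_k(a_k+\psi_k)/a_k$ and $r_k=\psi_k/(a_k+\psi_k)$. It follows that $\mu_k=\lambda_k(1-r_k)$, $s_k^Ty_k=\mu_k(a_k+\psi_k)$ and $\theta_k=Q_k/s_k^Ty_k$. Thus (3.1) is (2.2), which is equivalent to (1.3). ∎

Fix $\rho_0<1/2$ and put $\gamma^*=(\rho_0+1/2)/2$. Choose an odd multiple $P\ge9$ of 3 with $\gamma^*/(1-\gamma^*)<\cos(\pi/P)$. Identify each plane with $\mathbb C$, and put $\vartheta=\pi-\pi/P$ and $\zeta=e^{i\vartheta}$. Then $\zeta$ is a primitive $P$th root of unity. Unless otherwise marked, sums run over $0\le k<P$.

We first construct the polygon. Given $\chi_0,\dots,\chi_P=\chi_0\in\mathbb R^2$, a matrix $K_0\succ0$, small weights $\omega_k$, and numbers $q,\gamma$, put
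$$Y_k=\chi_{k+1}-\chi_k,\qquad K_{k+1}=K_k+\omega_kY_kY_k^T,\qquad u_k=\chi_k^TK_k^{-1}\chi_k,$$
$$\mu_k=\frac{t+2\tau(1-\gamma)(u_k+q)/(1+u_k)}{1+\omega_k(1+u_k)} .$$
Consider the system
$$\chi_k^TK_k^{-1}\chi_{k+1}=-1\ \ (0\le k<P),\qquad \sum\mu_kK_k^{-1}\chi_k=0,\qquad \sum\mu_k\big(q-\gamma(u_k+q)\big)=0. \tag{3.3}$$
Let $\hat z_k=0$ if $3\mid k$ and $\hat z_k=1$ otherwise. Put $W_k=(\hat z_{k+1}-\hat z_k,\,Y_k)\in\mathbb R^3$.

**Lemma 6.** There are $\varepsilon,c_0>0$ and $q_0<1$, depending only on $\rho_0$, with the following property. For every $\gamma\in(0,\gamma^*]$, system (3.3) has a solution with $0<q\le q_0$, $K_k\succ0$ and $\mu_k>0$ such that:

(i) Shifting $k$ by 3 rotates $\chi_k$ and $K_k$ by $\zeta^3$ and preserves $\omega_k$. Also $\omega_0=\varepsilon$, $\omega_1<0$, $\omega_2=0$, and
$$\sum\omega_kW_kW_k^T=\operatorname{diag}(\varepsilon P/3,0,0).$$

(ii) Define $v_k$ and $\phi_k$ by
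$$v_{k+1}=v_k-\mu_kK_k^{-1}\chi_k,\quad v_{k+3}=\zeta^3v_k,\quad \phi_0=0,\quad \phi_{k+1}=\phi_k+\mu_k\big(q-\gamma(u_k+q)\big).$$
Then $\|\chi_k\|,\|v_k\|,\mu_k\le1/c_0$, and
$$\phi_l-\phi_k-\chi_k^T(v_l-v_k)\ge c_0\qquad(k\not\equiv l \bmod P).$$

(iii) Regard the left sides of (3.3), together with the symmetric matrix $\sum\omega_kW_kW_k^T$, as a function of $\chi_1,\dots,\chi_{P-1}$, the $\omega_k$ with $k\not\equiv2\pmod3$, and $\gamma$. Its derivative is surjective. The $W_k$ with $k\not\equiv2\pmod3$ span $\mathbb R^3$.

**Proof.** Take $\chi_k=|\chi_k|\zeta^k$ with 3-periodic moduli, and take the 3-periodic weights $\varepsilon,\ -\varepsilon\|Y_0\|^2/\|Y_1\|^2,\ 0$. Then $K_3-K_0$ has trace zero. Rotation by $\zeta^3$ acts on traceless symmetric matrices as multiplication by $\zeta^6\ne1$. So exactly one $K_0$ of trace 2 is carried to $K_3$ by this rotation.

For $\varepsilon=0$ we have $K_k=I$, and the first equations of (3.3) read $|\chi_k||\chi_{k+1}|\cos(\pi/P)=1$. On a cycle of length 3 they have the nondegenerate solution $|\chi_k|^2=u:=1/\cos(\pi/P)$. The last equation has the nondegenerate solution $q=\gamma u/(1-\gamma)<1$. The implicit function theorem continues both solutions to small $\varepsilon$, uniformly for $(\gamma,t)\in[0,\gamma^*]\times[0,1]$. The last equation shows that $q>0$ when $\gamma>0$. The middle equation and the rest of (i) follow from the symmetry, which gives $K_P=K_0$ and $\sum_{3\mid k}Y_k=0$.

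By compactness, it suffices to prove (ii) and (iii) at $\varepsilon=0$. There $\mu_k=\mu\ge1/2$ is constant, $\phi_k=0$ and $v_k=\mu\chi_k/(1-\zeta)$. Write $\zeta^{l-k}=e^{i\varphi}$ with $2\pi/P\le\varphi\le2\pi-2\pi/P$. Since $|\varphi-\vartheta|<\pi$,
$$-\chi_k^T(v_l-v_k)=\mu u\,\frac{\sin(\varphi/2)}{\sin(\vartheta/2)}\cos\frac{\varphi-\vartheta}2>0 .$$
This proves (ii).

For (iii), the derivative at $\varepsilon=0$ is block triangular. We treat its three diagonal blocks.

First, varying $\gamma$ changes only the last equation of (3.3), with derivative $-P\mu(u+q)\ne0$.

Second, only the $\omega_k$ change $\sum\omega_kW_kW_k^T$. The vectors $Y_1,Y_4,Y_7$ are pairwise nonparallel, and $Y_0,Y_3,Y_6$ are affinely independent. So the six corresponding matrices $W_kW_k^T$ span the symmetric $3\times3$ matrices, and the $W_k$ span $\mathbb R^3$.

Third, vary $\chi_k$ by $\chi_k(\xi_k+i\xi_k')$, with zero variation at $k=0,P$. Up to nonzero factors, the first two groups in (3.3) vary by
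$$\xi_k+\xi_{k+1}-\tan\vartheta\,(\xi'_{k+1}-\xi'_k),\qquad \sum\zeta^k(E\xi_k+i\xi_k'),$$
where $E=1+2u\,\partial_u\log\mu\ge1$. Suppose that real multipliers $n_k$ and a complex multiplier $\Lambda$ annihilate all these variations. Put $w=E+i\cot\vartheta$. Comparing coefficients gives
$$2n_k=-\operatorname{Re}(\Lambda\zeta^kw),\qquad 2n_{k-1}=-\operatorname{Re}(\Lambda\zeta^k\bar w)\qquad(1\le k<P).$$
Hence $\Lambda(w-\zeta\bar w)=0$. The argument of $w/\bar w$ lies in $(-\pi,0)$, while that of $\zeta$ lies in $(0,\pi)$. Thus $\Lambda=0$ and all $n_k=0$, so this block is surjective too. ∎

Fix such a solution, and fix $\Omega>0$ with $\Omega^2\ge2/(1-q_0)$. In the slow plane let $J$ be rotation by $\pi/2$, and put
$$\nu=\frac{(\Omega,1)}{\sqrt{1+\Omega^2}},\qquad T=q(1,-\Omega),\qquad G=\frac{e_1e_1^T+\nu\nu^T}{q}.$$
With $[J,G]=JG-GJ$, direct calculation gives
$$\nu^TT=0,\quad GT=e_1,\quad [J,G]T=-2\Omega e_1,\quad G_{22}=\frac1{q(1+\Omega^2)},\quad [J,G]_{22}=2\Omega G_{22}. \tag{3.4}$$
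Write $\mu_{<k}=\sum_{l<k}\mu_l$ and define
$$\alpha=q\mu_{<P},\qquad \beta=2\alpha\big((1-q)\Omega^2-q\big)>0,\qquad L=\Big(\frac{3(\beta+2\alpha\Omega^2)}{\varepsilon Pq}\Big)^{1/2}. \tag{3.5}$$
The factor $q$ cancels in $L$, so $L/\Omega$ is bounded in terms of $\rho_0$ alone. Let $z_k=L\hat z_k+z_*$, where the constant $z_*$ is chosen so that
$$\sum\mu_k(z_k-N_k^TK_k^{-1}\chi_k)=0,\qquad N_k:=\sum_{l<k}\omega_l(z_{l+1}-z_l)Y_l. \tag{3.6}$$
Finally, put
$$b_k=-q(1+\Omega^2)\mu_{<k}-\Big(1+\frac\beta{2\alpha}\Big)(\chi_k^Tv_k-\chi_0^Tv_0-2\phi_k). \tag{3.7}$$
Then $b_0=0$, and $b_{k+1}-b_k$ is 3-periodic.

We now define one cycle of $P$ steps at a small scale $\eta>0$. The *unknowns* are $\chi_k$ and $b_k$ for $1\le k<P$, the $\omega_k$ with $k\not\equiv2\pmod 3$, $\gamma$ and $\beta$. They vary near the *base values* just chosen, and all other parameters stay fixed. A further constant $b_*$ will be chosen in Lemma 7. Put
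$$g_k(\eta)=\big((1+\eta^2b_k)e_1+\eta z_k\nu,\ \eta\chi_k\big)\quad(0\le k<P),$$
$$C_0(\eta)=\operatorname{diag}(\eta^{-2}G+\eta^{-1}b_*\nu\nu^T,\ K_0),\qquad a_0(\eta)=(1-q)\eta^2,$$
$$\eta_+=\frac{\eta}{\sqrt{1+\beta\eta^2}},\qquad R=e^{-\alpha\eta^2},\qquad V=\operatorname{diag}(e^{\alpha\Omega\eta^2J},\,I).$$
Set $g_P=RVg_0(\eta_+)$ and $a_P=R^2a_0(\eta_+)$. Let $\Delta=(1/a_P-1/a_0)/P>0$, and put
$$\frac1{a_k}=\frac1{a_0}+k\Delta,\qquad C_{k+1}=C_k+\omega_k\eta^{-2}y_ky_k^T-\Delta g_{k+1}g_{k+1}^T .$$
In the cycle, use $\gamma_k=\gamma$ and the step multiplier $\theta_k/(1+\omega_k\eta^{-2}(a_k+\psi_k))$ in place of $\mu_k$. Then (3.1) holds. Define $s_k,x_k,f_k$ by (3.2), starting from $x_0=(0,\eta v_0)$ and $f_0=0$. Let $X_k$ denote the slow part of $x_k$.

**Lemma 7.** For a suitable $b_*$, the unknowns can be chosen as smooth functions of $\eta$, equal to their base values at $\eta=0$, so that for small $\eta>0$ all $C_k$ are positive definite and
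$$g_k^TC_k^{-1}g_{k+1}=-a_k\qquad(0\le k<P), \tag{3.8}$$
$$x_P=(X_P,\ R\eta_+v_0),\qquad f_P=\tfrac12(g_0+g_P)^T(x_P-x_0), \tag{3.9}$$
$$Z:=C_P-VC_0(\eta_+)V^T=0. \tag{3.10}$$
Moreover, in terms of the base values,
$$X_P=\alpha\eta^2(-1,\Omega)+O(\eta^3),\qquad \nu^TX_P=O(\eta^4). \tag{3.11}$$

**Proof.** The quantities $y_k/\eta$, $\Delta$, $C_k-C_0(\eta)$ and $Z$ extend smoothly to $\eta=0$, jointly with the unknowns. So does the matrix obtained by multiplying $C_k$ on both sides by $\operatorname{diag}(\eta I,I)$, and its limit is $\operatorname{diag}(G,K_k)$. Hence $C_k\succ0$ and
$$C_k^{-1}g_k=\big(\eta^2(T+O(\eta)),\ \eta(K_k^{-1}\chi_k+O(\eta))\big),$$
with smooth remainders. In particular $\psi_k/\eta^2\to q+u_k$, and the step multipliers tend to $\mu_k$.

Divide (3.8) by $\eta^2$, and divide the two equations (3.9) by $\eta$ and $\eta^2$ respectively. At $\eta=0$ they become (3.3), up to signs and the addition of $\chi_0^T$ times the middle equation to the last.

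We turn to (3.10). Extend slow vectors and matrices to $\mathbb R^4$ by zero. At $\eta=0$,
$$Z=\sum\omega_k\hat Y_k\hat Y_k^T-\frac{\beta+2\alpha}{1-q}e_1e_1^T-\beta G-\alpha\Omega[J,G],\qquad \hat Y_k=\big((z_{k+1}-z_k)\nu,\ Y_k\big).$$
By (3.4), $ZT$ is then a multiple of $e_1$, for all values of the unknowns. Let a prime denote deletion of the first coordinate, or of the first row and column. Since $T,e_2,e_3,e_4$ form a basis, (3.10) is equivalent to the smooth equations
$$T^TZT=0,\qquad Z'=0,\qquad \eta^{-1}(ZT)'=0 .$$
Put $D=\operatorname{diag}(L/\sqrt{1+\Omega^2},1,1)$. At $\eta=0$ their left sides are
$$\frac q{1-q}\Big(2\alpha\big((1-q)\Omega^2-q\big)-\beta\Big), \tag{3.12}$$
$$D\Big(\sum\omega_kW_kW_k^T-\operatorname{diag}\Big(\frac{\beta+2\alpha\Omega^2}{qL^2},0,0\Big)\Big)D, \tag{3.13}$$
$$qD\sum_{k\not\equiv2}\omega_k(b_{k+1}-b_k)W_k-q\Delta\sum\Big(\frac{z_k}{\sqrt{1+\Omega^2}},\chi_k\Big)+q\alpha\Omega\,b_*(1,0,0). \tag{3.14}$$
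For (3.14) we used $\omega_{P-1}=0$, the identity $y_k^TT=q\eta^2(b_{k+1}-b_k)$ for $k<P-1$, and $[J,\nu\nu^T]T=-q\sqrt{1+\Omega^2}\,\nu$.

At the base values, (3.12) and (3.13) vanish by (3.5) and Lemma 6(i). The last two components of (3.14) vanish by the rotational symmetry. Choose $b_*$ to cancel its first component.

The derivative of the full system in the unknowns is block triangular and surjective. Indeed, (3.12) involves only $\beta$. Lemma 6(iii) handles (3.3) and (3.13), which do not involve the $b_k$. The differences $b_{k+1}-b_k$, $0\le k\le P-2$, are free, and the vectors $\omega_kW_k$ span $\mathbb R^3$, which handles (3.14). The implicit function theorem gives the required smooth functions.

It remains to prove (3.11). The slow–fast block of $C_k$ is $\nu N_k^T+O(\eta)$. Its slow block is $\eta^{-2}(G+\eta b_*\nu\nu^T)+O(1)$, and $(G+\eta b_*\nu\nu^T)T=e_1$. The slow part of $C_k^{-1}g_k$ is therefore
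$$\eta^2T+\eta^3(z_k-N_k^TK_k^{-1}\chi_k)G^{-1}\nu+O(\eta^4).$$
Multiply by the step multipliers, sum, and use (3.6) and $\nu^TT=0$. ∎

The cycles can now be joined. Choose a small $\eta_0$, and put
$$\eta_{j+1}=(\eta_j)_+,\qquad \ell_j=\alpha\sum_{l<j}\eta_l^2,\qquad R_j=e^{-\ell_j},\qquad V_j=\operatorname{diag}(e^{\Omega\ell_jJ},I).$$
For the $j$th cycle, take the cycle at scale $\eta_j$ and transform it as follows: apply $R_jV_j$ to points and gradients, multiply function values and $a_k$ by $R_j^2$, and conjugate $C_k$ by $V_j$. Translate its slow coordinates and function values so that it begins where the previous cycle ends.

By (3.8)–(3.10), the resulting infinite sequence satisfies the recurrences of Lemma 5, with strictly decreasing $a_k$. Index its terms by $(j,k)$ with $0\le k<P$. For two indices $A,B$ put
$$\mathcal D(A,B)=f_B-f_A-g_A^T(x_B-x_A).$$

**Lemma 8.** There are $m_0,M_0>0$, depending only on $\rho_0$, such that for sufficiently small $\eta_0$ and all $A,B$,
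$$\mathcal D(A,B)\ge m_0\|x_B-x_A\|^2+\frac{2\|g_B-g_A\|^2}{M_0\Omega^2}. \tag{3.15}$$

**Proof.** The constants in $O(\cdot)$ may depend on all fixed parameters, but not on the indices or on $\eta_0$.

*Consecutive cycles.* Work in the coordinates of one cycle, and number the next cycle $P,\dots,2P-1$. In terms of the base values,
$$x_k=\big(-\eta^2(\mu_{<k}T+O(\eta)),\ \eta(v_k+O(\eta))\big),\qquad f_k=\eta^2\big(\phi_k-q\mu_{<k}+O(\eta)\big), \tag{3.16}$$
with smooth remainders. Since $\eta_+=\eta-\beta\eta^3/2+O(\eta^4)$, we get
$$x_{P+k}-x_k=\Big(X_P+\eta^4\mu_{<k}(\alpha+\beta-\alpha\Omega J)T+O(\eta^5),\ -(\alpha+\tfrac\beta2)\eta^3v_k+O(\eta^4)\Big),$$
$$f_{P+k}-f_k=f_P-(2\alpha+\beta)\eta^4(\phi_k-q\mu_{<k})+O(\eta^5).$$
Let
$$\Xi_k=f_{P+k}-f_k-\tfrac12(g_k+g_{P+k})^T(x_{P+k}-x_k).$$
By (3.9), $\Xi_0=0$. The slow part of $\frac12(g_k+g_{P+k}-g_0-g_P)$ is $\eta(z_k-z_0)\nu+\eta^2b_ke_1+O(\eta^3)$. Subtracting $\Xi_0$ and using (3.11), we find
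$$\Xi_k=\eta^4\Big[\alpha b_k+\alpha q(1+\Omega^2)\mu_{<k}+(\alpha+\tfrac\beta2)(\chi_k^Tv_k-\chi_0^Tv_0-2\phi_k)\Big]+O(\eta^5).$$
The bracket is zero by (3.7).

Return to the original coordinates and put $\Gamma_j=R_jV_je_1$. These points lie on the spiral $\ell\mapsto e^{(-1+i\Omega)\ell}$ in the slow plane. From $(j,k)$ to $(j+1,k)$, both $x$ and $g$ change by $\Gamma_{j+1}-\Gamma_j+O(R_j\eta_j^3)$. The change in $f$ is given by the trapezoidal rule with error $O(R_j^2\eta_j^5)$.

*The same position in two cycles.* Let $A'=(j,k')$, $B=(j',k')$ and $d=\|\Gamma_{j'}-\Gamma_j\|$. The sum of $R_l\eta_l^2$ over the intervening transitions is $O(|R_{j'}-R_j|)=O(d)$. Therefore
$$x_B-x_{A'}=\Gamma_{j'}-\Gamma_j+O(\eta_0d),\qquad g_B-g_{A'}=\Gamma_{j'}-\Gamma_j+O(\eta_0d). \tag{3.17}$$
Express $\mathcal D(A',B)$ by summing the trapezoidal rules, and replace each increment of $x$ by that of $g$. The total error is $O(\eta_0d^2)$, and the sum telescopes to $\frac12\|g_B-g_{A'}\|^2$. For either order of $j$ and $j'$, this gives
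$$\mathcal D(A',B)=\tfrac12d^2+O(\eta_0d^2).$$

*The general case.* Let $A=(j,k)$. Put $\varrho=R_j\eta_j$ if $k\ne k'$, and $\varrho=0$ otherwise. By (3.16) and Lemma 6(ii),
$$\mathcal D(A,A')\ge(c_0-O(\eta_0))\varrho^2,\qquad x_{A'}-x_A=\varrho\,(0,\,v_{k'}-v_k)+O(\eta_0\varrho).$$
Also
$$g_{A'}-g_A=\varrho\,V_j\big((z_{k'}-z_k)\nu,\ \chi_{k'}-\chi_k\big)+O(\eta_0\varrho).$$

The vector $V_j\nu$ is normal to the spiral at $\Gamma_j$, so
$$(V_j\nu)^T(\Gamma_{j'}-\Gamma_j)=O(d^2/R_j).$$
For $|\ell_{j'}-\ell_j|\le1$ this follows from Taylor's formula and $d\ge R_j|\ell_{j'}-\ell_j|/2$. Otherwise it follows from $d\ge R_j/2$. With (3.17) we obtain
$$(g_{A'}-g_A)^T(x_B-x_{A'})=O\big(\eta_0(d^2+\varrho d)\big).$$
Thus, for small $\eta_0$,
$$\mathcal D(A,B)=\mathcal D(A,A')+\mathcal D(A',B)+(g_{A'}-g_A)^T(x_B-x_{A'})\ge\tfrac14d^2+\tfrac12c_0\varrho^2 .$$
The same estimates, with Lemma 6(ii) and the bound on $L/\Omega$, give
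$$\|x_B-x_A\|^2\le C(d^2+\varrho^2),\qquad \|g_B-g_A\|^2\le C\Omega^2(d^2+\varrho^2),$$
where $C$ depends only on $\rho_0$. This proves (3.15). ∎

## CONVERGENCE RATE RESULTS

**Theorem 1.** Let $f\in\mathcal F(m,M)$ and $0<\rho<\sigma<1$. Every infinite run of Algorithm $B(t,\tau)$ satisfying (M) has
$$f(x_k)-\min f=O(k^{-p_0}),\qquad p_0=\frac{\rho(1-\sigma)}{4\kappa}.$$

**Proof.** Put $S_k=\sum_{j<k}\lambda_j$. By (2.1) and (2.3), $\det B_{k+1}/\det B_k\ge\Theta(1-\sigma)/\lambda_k$. Lemma 3 bounds $\det B_k$ polynomially, so the arithmetic–geometric mean inequality gives
$$S_k\ge(1-o(1))\,\Theta(1-\sigma)k. \tag{4.1}$$
Since $-\mu_j\le\sigma\lambda_j/(1-\sigma)$, it follows that $F_k\le2MS_k/(1-\sigma)$ for large $k$. Lemma 4 and (2.7) now give
$$\delta_{k+1}\le\delta_ke^{-p_0\lambda_k/S_k}\le\delta_k(S_k/S_{k+1})^{p_0}.$$
Multiply these inequalities and apply (4.1). ∎

**Theorem 2.** If, in addition to the assumptions of Theorem 1, $f\in C^2$, then
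$$\limsup_{k\to\infty}\big(f(x_k)-\min f\big)^{1/k}\le q_*:=\max\{(1-2\rho)^2,(1-2\sigma)^2\}.$$
The constant $q_*$ is attained.

**Proof.** By Theorem 1 the iterates converge to the minimizer. The algorithm and (M) are affine invariant, so we may assume that the Hessian there is $I$. Taylor's formula gives
$$\frac{\|y_k\|^2}{s_k^Ty_k}\to1,\qquad \frac{\|g_k\|^2}{\delta_k}\to2,\qquad \theta_k\to t+\tau,\qquad r_k(1-\gamma_k)\to\frac12. \tag{4.2}$$
In particular, $A_k(\delta_k-\delta_{k+1})=\lambda_k(r_k-\frac12+o(1))$. The preceding proof shows that $k$ and $U_k$ are $O(S_k)$. Summation by parts and (2.6) therefore give
$$U_k=A_k\|g_k\|^2+\sum_{j<k}\lambda_j(2r_j-1)+o(S_k).$$
Taking traces in (2.5), we obtain
$$0<\operatorname{tr}B_k=\sum_{j<k}(\theta_j-\lambda_jr_j)+o(S_k).$$
As $\liminf r_j\ge1/2$, we have $S_k=O(k)$. Hence the numbers $\xi_j=\lambda_jr_j/\theta_j$ satisfy $\sum_{j<k}\xi_j\le k+o(k)$.

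By (2.3), $\det B_{j+1}/\det B_j=1/(\xi_jc_j)$. So Lemma 3 gives
$$\sum_{j<k}(1-c_j)\le\sum_{j<k}\log\frac1{c_j}\le\sum_{j<k}\log\xi_j+O(\log k)\le o(k).$$
By (2.3) and (4.2),
$$h_{j+1}/h_j=1-c_j+\xi_j(1-1/r_j)^2\le1-c_j+\xi_j(q_*+o(1)).$$
The arithmetic–geometric mean inequality yields $\limsup h_k^{1/k}\le q_*$. The bound follows from $2m\delta_k\le\|B_k\|h_k=O(k^2h_k)$.

For sharpness, take $f=\|x\|^2/2$, $B_1=(t+\tau)I$ and $\gamma_k=\gamma$, where $\gamma\in\{\rho,\sigma\}$ attains the maximum in $q_*$. Then $B_k=B_1$ and $x_{k+1}=(2\gamma-1)x_k$, and (M) holds. ∎

**Theorem 3.** For each $0<\rho_0<1/2$ there is a constant $\kappa_0$, depending only on $\rho_0$, with the following property. Let $n\ge4$, $0<\rho<\sigma<1$, $\rho\le\rho_0$ and $\kappa=M/m\ge\kappa_0$. Let $t,\tau\ge0$ with $t+\tau>0$.

(i) There are $f\in\mathcal F(m,M)$, $x_1$, $B_1\succ0$ and a run of Algorithm $B(t,\tau)$ in which $a_k$ decreases strictly at every step and
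$$c\,k^{-p}\le f(x_k)-\min f\le C\,k^{-p}\quad(k\ge1),\qquad 0<p\le\kappa_0/\kappa,$$
for some constants $c,C>0$.

(ii) For every $N$ there is a $C^\infty$ function with $mI\preceq\nabla^2f\preceq MI$ on which the same $x_1$, $B_1$ and step lengths produce the same first $N$ iterations. The bounds in (i) hold for it for $k\le N$, with constants independent of $N$.

**Proof.** Multiplying $f$ and $B_k$ by a common constant, we may assume $m=m_0/2$. Choose $\gamma\in(\rho,\sigma)$ with $\gamma\le\gamma^*$, and choose $\Omega$ by $M_0\Omega^2=M/2$. For large $\kappa_0$ we have $\Omega^2\ge2/(1-q_0)$ and $M_0\Omega^2\ge3m_0$. Carry out the construction of the previous section. Take $\eta_0$ so small that (3.15) holds and $\gamma(\eta_j)\in(\rho,\sigma)$ for all $j$.

We use the interpolation theorem of Taylor, Hendrickx and Glineur [12, Theorem 4]. It states that finitely many triples $(x_A,g_A,f_A)$ are the points, gradients and values of a function in $\mathcal F(m',M')$ if and only if, for all $A,B$,
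$$\mathcal D(A,B)\ge\frac{m'}2\|x_B-x_A\|^2+\frac{\|g_B-g_A-m'(x_B-x_A)\|^2}{2(M'-m')} .$$
For $M'\ge3m'$, the right side is at most $m'\|x_B-x_A\|^2+2\|g_B-g_A\|^2/M'$. By Lemma 8, every finite part of our sequence has an interpolant in $\mathcal F(2m,M/2)$. The Arzelà–Ascoli theorem gives one $f\in\mathcal F(2m,M/2)$ interpolating the whole sequence. By Lemma 5 the sequence, renumbered from 1, is a run of the algorithm on $f$, and $a_k$ decreases strictly.

Since $\eta_{j+1}^{-2}=\eta_j^{-2}+\beta+O(\eta_j)$, we have
$$\eta_j^2=\frac1{\beta j}+O(j^{-3/2}),\qquad \ell_j=\frac\alpha\beta\log j+O(1).$$
The gradient norms in cycle $j$ are comparable to $R_j=e^{-\ell_j}$. Hence $\|g_k\|^2$, and with it $f(x_k)-\min f$, is of exact order $k^{-p}$, where
$$p=\frac{2\alpha}\beta=\frac1{(1-q)\Omega^2-q}\le\frac2{(1-q_0)\Omega^2}=\frac{8M_0}{(1-q_0)m_0\kappa}.$$
Enlarging $\kappa_0$ proves (i) for $n=4$. For $n>4$, add $m\|x'\|^2$ in the extra variables $x'$, start at $x'=0$, and extend $B_1$ by an identity block.

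For (ii), mollify $f$. The mollifications have Hessians between $2mI$ and $\frac M2I$, and they converge to $f$ locally in $C^1$. Restore the values and gradients at the distinct points $x_1,\dots,x_{N+1}$ by adding affine functions multiplied by fixed smooth cutoffs with disjoint supports. These corrections tend to zero in $C^2$, so a sufficiently fine mollification has the required Hessian bounds. The error bounds follow from $\|g_k\|^2/(2M)\le\delta_k\le\|g_k\|^2/(2m)$. ∎

For fixed $\rho<1/2$ and $\sigma$, and $n\ge4$, Theorems 1 and 3 show that the worst-case number of iterations needed to reach error $\epsilon$ under (M) grows like $\epsilon^{-E}$, where $E$ lies between two constant multiples of $\kappa$ for large $\kappa$. Since $\kappa_0$ does not depend on how small $\rho$ and $\sigma$ are, the example also covers every pair satisfying (1.4) when $\kappa$ is large. In that range the upper and lower exponents can differ by a factor of order $1/\rho$.

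By Theorem 2, the function in Theorem 3(i) cannot be $C^2$, which is why the smooth statement (ii) concerns finite runs. The construction chooses $B_1$, and it leaves open the cases $n\le3$ and $\rho\ge1/2$.
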